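# A short proof of the Pinsker bound for prediction in linear regression with infinitely many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldenshluger and Tsybakov showed that, under growth conditions on an ellipsoid in $\ell_2$, regularized least squares with Pinsker's weights is an asymptotically minimax predictor in linear regression with orthonormal random regressors and independent Gaussian errors. We give a short, self-contained proof of both halves of this result. The upper bound is obtained for the same predictor under their growth conditions, using only uniformly bounded eighth moments of the regressors and a finite error variance. The lower bound, for Gaussian errors, comes from a single explicit prior and holds for every sample size and every ellipsoid whose coefficients tend to infinity. Neither proof appeals to an exponential concentration inequality.

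## 1. Introduction

Let a response $y$ depend on random regressors $x_1,x_2,\dots$ through

$$
y=\sum_{k=1}^\infty \beta_kx_k+\epsilon, \tag{1}
$$

where $\beta\in\ell_2$ is unknown, the error $\epsilon$ has mean zero and variance $\sigma^2>0$, and the series converges in mean square. Let $(y(t),\epsilon(t),x_1(t),x_2(t),\dots)$, $t=1,\dots,n+1$, be independent copies of the variables in (1). A predictor $\hat y$ of $y(n+1)$ is a measurable function of

$$
\mathcal U_n=\{y(t),x_1(t),x_2(t),\dots;\ t\le n\}\quad\text{and}\quad \mathcal X_{n+1}=\{x_1(n+1),x_2(n+1),\dots\}.
$$

Its quality is measured by

$$
\mathcal R[\hat y;\mathcal B]=\sup_{\beta\in\mathcal B}E[\hat y-y(n+1)]^2-\sigma^2,\qquad
\mathcal B=\Big\{\beta:\sum_{k=1}^\infty a_k^2\beta_k^2\le L^2\Big\},
$$

where $L>0$, $0<a_1\le a_2\le\cdots$ and $a_k\to\infty$.

Goldenshluger and Tsybakov [5] found the exact asymptotics of the minimax risk and a predictor that attains it. Their main result consists of an upper bound and a matching lower bound [5, Theorems 1 and 2]. We reprove both, under weaker hypotheses, as Theorems 1 and 2 below. Their extensions to correlated regressors and dynamic regression are not considered here.

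Two lines of earlier work bear on the proofs. The first is least squares with random design. The upper bound in [5] uses entrywise exponential inequalities for the sample covariance matrix, a weighted operator norm, fourth moment expansions of two error terms, and a separate analysis of the bias. It is written out for bounded regressors. We keep the error decomposition of [5], but need only a lower bound on the smallest eigenvalue, which we get by applying Chebyshev's inequality to about $\ln n$ blocks of the sample. Bounded and unbounded regressors are treated together. The use of blocks is the median-of-means idea of Nemirovski and Yudin [11]; see Hsu and Sabato [6] and Mendelson [9] for related uses with quadratic forms. It is well known that positivity makes the smallest eigenvalue insensitive to heavy tails [8,10,12].

The second line is the lower bound of Pinsker [13]. The classical argument starts from a Gaussian prior and must control the part of it that falls outside the ellipsoid; see Johnstone [7] for general ellipsoids, and Allard [1] for a non-asymptotic version in the Gaussian sequence model. Belitser and Levit [2] used the van Trees inequality [4] instead. This is also the route of [5], where two families of priors cover two classes of ellipsoids. We too use the van Trees argument, together with the reduction from prediction to estimation given in [5]. The simplification lies in the prior: we multiply a Gaussian density by the square of a function vanishing on the boundary of $\mathcal B$, in the spirit of the cosine-squared prior for a bounded normal mean [3]. No mass leaves the ellipsoid, Jensen's inequality controls the normalizing constant, and there are no cases to distinguish.

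## 2. Main results

**Assumption 1.** The regressors are orthonormal: $Ex_jx_k=\delta_{jk}$.

**Assumption 2.** The error $\epsilon$ is independent of $\{x_k\}$, with $E\epsilon=0$ and $E\epsilon^2=\sigma^2$.

Write $\sigma_n=\sigma/\sqrt n$. The Pinsker weights are $\lambda_k=(1-\nu a_k)_+$, where $\nu=\nu_n>0$ is the unique root of

$$
\sigma_n^2\sum_{k=1}^\infty a_k(1-\nu a_k)_+=\nu L^2. \tag{2}
$$

Put $d=d_n=\max\{k:a_k\le 1/\nu\}$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and

$$
r_n=\sigma_n^2\sum_{k=1}^d\lambda_k .
$$

With $\phi(t)=(x_1(t),\dots,x_d(t))'$, the predictor of [5] is $\hat y_*=\hat\beta'\phi(n+1)$, where

$$
S=\frac1n\sum_{t=1}^n\phi(t)\phi(t)',\qquad Q=S+\frac1nI,\qquad
\hat\beta=\Lambda Q^{-1}\frac1n\sum_{t=1}^n\phi(t)y(t).
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\sup_kEx_k^8<\infty$ and $\inf_k k^{-1/2}a_k>0$, and that*

$$
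d_n\sqrt{\ln(n)/n}\to0,\qquad n\to\infty. \tag{3}
$$

*Then $\mathcal R[\hat y_*;\mathcal B]\le r_n(1+o(1))$ as $n\to\infty$.*

This contains Theorem 1 of [5]. There, in addition to (3), it is assumed that $k^{-1/2}a_k\to\infty$, that $E\epsilon^4<\infty$, and that the regressors are centered and either are uniformly bounded or satisfy $E|x_k|^{2p}\le c^{2p-2}(2p)!$ for all $p\ge2$. For example, if $a_k=k^\alpha$ with $\alpha>1/2$, then $d_n=O(n^{1/(2\alpha+1)})$ and both conditions on the ellipsoid are met.

**Assumption 3.** The error $\epsilon$ is independent of $\{x_k\}$ and has distribution $\mathcal N(0,\sigma^2)$.

**Theorem 2.** *Under Assumptions 1 and 3, for every $n\ge1$ and every predictor $\hat y$,*

$$
\mathcal R[\hat y;\mathcal B]\ge r_n\Big(1+\frac{4\sigma}{\sqrt{nr_n}}\Big)^{-2}.
$$

*The right-hand side equals $r_n(1+o(1))$ as $n\to\infty$.*

This contains Theorem 2 of [5] and dispenses with its conditions (11) and (12) on the ellipsoid. Consequently, if the errors are Gaussian and the hypotheses of Theorem 1 hold, then $\hat y_*$ is asymptotically minimax and the minimax risk is $r_n(1+o(1))$.

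## 3. Proofs

We write $|\cdot|$ for the Euclidean or $\ell_2$ norm, and $\|Y\|_p=(E|Y|^p)^{1/p}$ for a random variable or vector $Y$. Finite vectors are regarded as sequences by appending zeros. Inequalities between symmetric matrices refer to their quadratic forms.

Both proofs use the following two facts:

$$
r_n=\nu^2L^2+\sigma_n^2\sum_k\lambda_k^2,\qquad\quad nr_n\to\infty. \tag{4}
$$

For the first, multiply (2) by $\nu$ to get $\nu^2L^2=\sigma_n^2\sum_k\lambda_k(1-\lambda_k)$. For the second, note that $\nu_n\to0$: along a subsequence with $\nu_n\ge c>0$, the left side of (2) would tend to zero and the right side would not. Hence $\lambda_k\to1$ for each $k$, and $\sum_k\lambda_k\to\infty$.

### 3.1. Proof of Theorem 1

Constants $C$ do not depend on $n$ or on $\beta\in\mathcal B$, and all $o(\cdot)$ and $O(\cdot)$ terms are uniform over $\mathcal B$.

**1.** Let $\theta$ be the largest eigenvalue of $Q^{-1}$. Since $Q\ge I/n$, we always have $\theta\le n$.

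**Lemma 1.** *For all fixed $\rho>1$ and $A>0$, we have $P(\theta>\rho)=O(n^{-A})$. In particular, $E\theta\le1+o(1)$.*

*Proof.* Define $\delta\in(0,1)$ by $(1-\delta)^3=1/\rho$. Take $m=\lceil\ln n\rceil$ disjoint blocks of $l=\lfloor n/m\rfloor$ observations, and let $S_j$ be the average of $\phi(t)\phi(t)'$ over block $j$. Call the block *bad* if the Frobenius norm of $S_j-I$ exceeds $\delta$. By Chebyshev's inequality and (3), this has probability

$$
p_n\le\frac1{\delta^2l}\sum_{i,k\le d}\operatorname{Var}(x_ix_k)\le\frac{Cd^2}{\delta^2l}\to0 .
$$

Let $n$ be so large that $ml\ge(1-\delta)n$. If fewer than $\delta m$ blocks are bad, then keeping only the other blocks gives

$$
S\ge\frac ln\,(1-\delta)m\,(1-\delta)I\ge\rho^{-1}I,
$$

and so $\theta\le\rho$. The blocks are independent, and there are $2^m$ subsets of blocks. Therefore $P(\theta>\rho)\le(2p_n^\delta)^m$, which is at most $e^{-Am}\le n^{-A}$ for large $n$. Finally, $E\theta\le\rho+nP(\theta>\rho)=\rho+o(1)$ for every $\rho>1$. $\square$

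**2.** Next consider the omitted part of the regression, $\xi=\sum_{k>d}\beta_kx_k$.

**Lemma 2.** *For $\beta\in\mathcal B$, we have $\|\xi\|_2\le\sqrt{r_n}$ and $\|\xi\|_4\le C$.*

*Proof.* Since $\nu a_k>1$ for $k>d$, (4) gives $\|\xi\|_2^2=\sum_{k>d}\beta_k^2\le\nu^2L^2\le r_n$.

For the second bound we sum dyadically, as in Bernstein's theorem on absolutely convergent Fourier series. Let $\xi_j$ collect the terms of $\xi$ with $2^j\le k<2^{j+1}$. The condition $\inf_k a_k^2/k>0$ gives $\|\xi_j\|_2\le C2^{-j/2}$. The triangle and Cauchy–Schwarz inequalities then give $\|\xi_j\|_6\le 2^{j/2}\|\xi_j\|_2\sup_k\|x_k\|_6\le C$. Hence

$$
E\xi_j^4\le\|\xi_j\|_2\|\xi_j\|_6^3\le C2^{-j/2},
$$

and $\|\xi\|_4\le\sum_{j\ge0}\|\xi_j\|_4\le C$. $\square$

**3.** By Assumptions 1 and 2, $E[\hat y_*-y(n+1)]^2-\sigma^2=\|\hat\beta-\beta\|_2^2$. Put $b=(\beta_1,\dots,\beta_d)'$ and

$$
W=\frac1n\sum_{t=1}^n\phi(t)\epsilon(t),\qquad Z=\frac1n\sum_{t=1}^n\phi(t)\xi(t)-\frac bn .
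$$

Since $y(t)=\phi(t)'b+\xi(t)+\epsilon(t)$, we have $\hat\beta=\Lambda b+\Lambda Q^{-1}(W+Z)$. As $0\le\lambda_k\le1$, it follows that

$$
\|\hat\beta-\beta\|_2\le\|\Lambda b-\beta+\Lambda Q^{-1}W\|_2+\|\theta Z\|_2 . \tag{5}
$$

Given the regressors, $Q^{-1}W$ has mean zero and covariance matrix $\sigma_n^2Q^{-1}SQ^{-1}\le\sigma_n^2Q^{-1}\le\sigma_n^2\theta I$. Also $|\Lambda b-\beta|\le\nu L$, because $0\le 1-\lambda_k\le\nu a_k$ for all $k$. By Lemma 1 and (4), the square of the first term on the right of (5) is at most

$$
\nu^2L^2+\sigma_n^2\,E\theta\sum_k\lambda_k^2\le r_n(1+o(1)).
$$

**4.** It remains to show that $\|\theta Z\|_2^2=o(r_n)$. Splitting according to whether $\theta\le2$, and using Hölder's inequality, we get

$$
\|\theta Z\|_2^2\le4\|Z\|_2^2+n^2\|Z\|_{8/3}^2\,P(\theta>2)^{1/4}. \tag{6}
$$

For $\phi=(x_1,\dots,x_d)'$ we have $\|\phi\|_8^2\le\sum_{k\le d}\|x_k\|_8^2\le Cd$. Moreover $|b|\le L/a_1$. By Lemma 2,

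$$
\|Z\|_{8/3}\le\|\phi\|_8\|\xi\|_4+|b|/n\le C\sqrt d .
$$

Lemma 1 with $A=20$ now shows that the last term in (6) is $O(n^{-2})$, which is $o(r_n)$ by (4).

The vectors $\phi(t)\xi(t)$ are independent, and they are centered by Assumption 1. Furthermore $E(|\phi|^2\xi^2)\le\|\phi\|_8^2\|\xi\|_4\|\xi\|_2\le Cd\sqrt{r_n}$. Thus

$$
\frac{\|Z\|_2^2}{r_n}=\frac{E(|\phi|^2\xi^2)}{nr_n}+\frac{|b|^2}{n^2r_n}\le C\,\frac{d/\sqrt n}{\sqrt{nr_n}}+\frac{C}{n^2r_n}\to0
$$

by (3) and (4). This proves the theorem. $\square$

### 3.2. Proof of Theorem 2

Let $q$ be the number of positive weights $\lambda_k$; by (2), $q\ge1$. We consider only sequences with $\beta_k=0$ for $k>q$. Below, $k$ ranges over $1,\dots,q$, and $\partial_k=\partial/\partial\beta_k$.

**1.** We may suppose that $\hat y=F(\mathcal U_n,\mathcal X_{n+1})$ has finite maximal risk. Set $\bar\beta_k(u)=E[F(u,\mathcal X_{n+1})x_k(n+1)]$ if $F(u,\mathcal X_{n+1})$ is square integrable, and $\bar\beta_k(u)=0$ otherwise. These functions do not depend on $\beta$, so $\bar\beta=\bar\beta(\mathcal U_n)$ is an estimator. Bessel's inequality, applied conditionally on $\mathcal U_n$, gives for $\beta\in\mathcal B$

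$$
\mathcal R[\hat y;\mathcal B]\ge E\Big[\hat y-\sum_k\beta_kx_k(n+1)\Big]^2\ge E|\bar\beta-\beta|^2. \tag{7}
$$

**2.** We now construct the prior. Let $s_k^2=\sigma_n^2\lambda_k/(\nu a_k)$ be Pinsker's variances, and put $w=\max_ka_k^2s_k^2/L^2$. Equation (2) says that $\sum_ka_k^2s_k^2=L^2$. We have

$$
0<w\le1,\qquad \nu^2L^2w=\sigma_n^2\max_k\lambda_k(1-\lambda_k)\le\sigma_n^2/4. \tag{8}
$$

Set $\delta=2\sqrt w/(1+2\sqrt w)$, and let $g$ be the joint density of independent $\mathcal N(0,(1-\delta)s_k^2)$ variables. Define

$$
h(\beta)=\Big(1-L^{-2}\sum_ka_k^2\beta_k^2\Big)_+,\qquad \pi=\frac{h^2g}{\int h^2g}.
$$

Then $\pi$ is a continuously differentiable density on $\mathbb R^q$ with compact support in $\mathcal B$. From now on $\beta$ is drawn from $\pi$, independently of the regressors and errors, and expectations include this draw.

By Jensen's inequality, $(\int h^2g)^{1/2}\ge\int hg\ge1-(1-\delta)=\delta$. Hence

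$$
E\,h(\beta)^{-2}=\frac{\int_{\{h>0\}}g}{\int h^2g}\le\delta^{-2}. \tag{9}
$$

On the set $\{h>0\}$, define the weighted score $V$ of the prior by

$$
V_k=\sigma_n^2\lambda_k\,\partial_k\ln\pi=-\nu a_k\beta_k\Big(\frac1{1-\delta}+\frac{4a_k^2s_k^2}{L^2h}\Big).
$$

On this set $\sum_ka_k^2\beta_k^2\le L^2$, so $|V|\le\nu L\big((1-\delta)^{-1}+4w/h\big)$. Using (9) and then (8), we obtain

$$
\|V\|_2\le\nu L\Big(\frac1{1-\delta}+\frac{4w}\delta\Big)=\nu L(1+2\sqrt w)^2\le\nu L(1+8\sqrt w)\le\nu L+4\sigma_n. \tag{10}
$$

**3.** We finish with the van Trees argument. Let $f_\beta$ be the Gaussian density of $(y(1),\dots,y(n))$ given $\beta$ and the regressors, and put

$$
T_k=\sigma_n^2\lambda_k\,\partial_k\ln(\pi f_\beta)=V_k+\frac{\lambda_k}n\sum_{t=1}^nx_k(t)\epsilon(t).
$$

The last term is independent of $\beta$, with mean zero and variance $\sigma_n^2\lambda_k^2$. By (10) and (4),

$$
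\|T\|_2^2\le(\nu L+4\sigma_n)^2+\sigma_n^2\sum_k\lambda_k^2=r_n+8\nu L\sigma_n+16\sigma_n^2\le(\sqrt{r_n}+4\sigma_n)^2. \tag{11}
$$

For fixed data, $\pi f_\beta$ is continuously differentiable and compactly supported in $\beta$, and its gradient vanishes wherever $\pi$ does. Integration by parts yields

$$
\int(\bar\beta_k-\beta_k)\,T_k\,\pi f_\beta\,d\beta=\sigma_n^2\lambda_k\int(\bar\beta_k-\beta_k)\,\partial_k(\pi f_\beta)\,d\beta=\sigma_n^2\lambda_k\int\pi f_\beta\,d\beta .
$$

Integrate over the responses and the law of the regressors, and sum over $k$. Fubini's theorem applies because $\bar\beta-\beta$ and $T$ are square integrable, by (7) and (11). The Cauchy–Schwarz inequality then gives

$$
r_n=E\big[(\bar\beta-\beta)'T\big]\le\|\bar\beta-\beta\|_2\|T\|_2\le\sqrt{\mathcal R[\hat y;\mathcal B]}\,\big(\sqrt{r_n}+4\sigma_n\big).
$$

This is the asserted inequality. Its asymptotic form follows from $nr_n\to\infty$. $\square$
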